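# Risk estimators for semi-supervised anomaly detection that are both unbiased and nonnegative

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-based anomaly detection has so far had to choose between an unbiased risk estimator, which can be negative, and a clipped estimator, which is biased. We show that labeled examples from both classes make this choice unnecessary, and we determine the cost of having both properties. First, we construct an estimator that is exactly unbiased, never negative, computable in linear time, and able to exploit the unlabeled data. Second, we find the minimax variance of all unbiased nonnegative estimators, up to an absolute constant for all sample sizes and with the sharp constant outside one critical window. With $m$ labeled anomalies, $n$ labeled normal points and $n$ unlabeled points, it has order $1/n+1/m^2$. Hence about $\sqrt n$ labeled anomalies are necessary and sufficient to keep the usual rate. We also find the optimal mean squared error under a constraint on the bias, and we bound the estimation error of the new risk minimizer.

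## 1 Introduction

In semi-supervised anomaly detection (AD), a detector is trained on labeled normal instances, labeled anomalies, and an unlabeled sample that mixes the two. One way to use all three samples comes from learning with positive and unlabeled (PU) data. The classification risk is rewritten as a signed combination of expectations, each of which can be estimated (du Plessis et al., 2014; Sakai et al., 2017). The resulting estimator is unbiased and can have much smaller variance than the supervised one. It can also be negative, which Kiryo et al. (2017) connected with overfitting.

Hien, Patra and Ben Taieb (2023) built two AD methods on this approach. Their shallow method keeps the unbiased estimator and adds a penalty large enough to make the objective nonnegative. Their deep method clips one term of the estimator at zero. In both cases the nonnegative objective no longer has the risk as its mean. The supervised estimator is both unbiased and nonnegative, but it discards the unlabeled sample. This raises a question particular to the three-sample setting: *can an estimator have both properties and still benefit from unlabeled data, and at what cost?*

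**Contributions** We answer this question as follows.

- We construct an unbiased nonnegative estimator with no new tuning parameter. Its variance exceeds that of the usual unbiased estimator by at most an explicit remainder (Theorem 1).
- For symmetric losses, we show that nonnegativity raises the minimax variance of unbiased estimation from $V$ to $V+W+O(\sqrt{VW})$, with $V$ and $W$ explicit (Theorem 2). The cost $W$ is quadratic in the inverse labeled sample sizes, with limiting constant $\max_{t>0}t^2/(e^t-1)\approx0.6476$.
- We determine how much of this cost can be avoided by allowing a small bias (Theorem 3). In particular, clipping has the smallest possible order of worst-case bias in PU learning.
- We bound the estimation error of the new risk minimizer (Theorem 4). For VC dimension $d$, a scarce labeled sample of size $m$ contributes order $d\ln(2em/d)/m$. No unbiased nonnegative estimator can guarantee less for all its minimizers (Proposition 2).

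**Organization** Section 2 fixes notation and Section 3 gives the construction. Section 4 contains the optimality results and the learning bounds. Sections 5 to 8 cover earlier work, numerical examples, limitations and conclusions. The proofs are in the supplementary material.

## 2 Background on risk estimators

Let $p_p$ and $p_n$ be the distributions of normal ($y=+1$) and anomalous ($y=-1$) instances. They are arbitrary and may be discrete. The class priors $\pi_p,\pi_n\in(0,1)$ are known, and $p=\pi_pp_p+\pi_np_n$. We observe three independent i.i.d. samples
$$
(\mathcal P)=\{x_i^p\}_{i=1}^{n_p}\sim p_p,\qquad(\mathcal N)=\{x_j^n\}_{j=1}^{n_n}\sim p_n,\qquad(\mathcal U)=\{x_k^u\}_{k=1}^{n_u}\sim p .
$$
Sample sizes are positive unless stated otherwise.

Let $g$ be a decision function and $\ell$ a loss, scaled so that $\ell(g(x),y)\in[0,1]$. For $q\in\{p,n,u\}$, write $\mathcal R_q^\pm(g)$ for the mean of $\ell(g(x_1^q),\pm1)$ and $\hat{\mathcal R}_q^\pm(g)$ for the corresponding sample average. The risk is
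$$
\mathcal R(g)=\pi_p\mathcal R_p^+(g)+\pi_n\mathcal R_n^-(g).
$$
We often omit $g$, and we write $\theta=\mathcal R_p^+$ and $\mu=\pi_p\theta$.

**PN risk estimator** The supervised estimator is $\hat{\mathcal R}_{pn}=\pi_p\hat{\mathcal R}_p^++\pi_n\hat{\mathcal R}_n^-$.

**Semi-supervised risk estimators** Since $\mu=\mathcal R_u^+-\pi_n\mathcal R_n^+$, the samples $(\mathcal N)$ and $(\mathcal U)$ give a second estimate of $\mu$. Hien et al. (2023) study
$$
\begin{aligned}
\hat{\mathcal R}_s^1&=\pi_n\hat{\mathcal R}_n^-+(1-a)\pi_p\hat{\mathcal R}_p^++a\max\{0,\hat{\mathcal R}_u^+-\pi_n\hat{\mathcal R}_n^+\},\\
\hat{\mathcal R}_s^2&=\pi_n\hat{\mathcal R}_n^-+(1-a)\pi_p\hat{\mathcal R}_p^++a\,(\hat{\mathcal R}_u^+-\pi_n\hat{\mathcal R}_n^+).
\end{aligned}
$$
The second is due to Sakai et al. (2017). We allow any $a\in[0,1]$. Exchanging the two classes gives PU versions of these estimators and of all results below. The PU version is the relevant one when labeled anomalies are the bottleneck.

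**General estimators** An estimator $T$ is any measurable function of the data, possibly depending on $g$, $\ell$ and the priors. It is *unbiased* if $\mathbb ET=\mathcal R(g)$ for all $(p_p,p_n)$, and *nonnegative* if $T\ge0$ on every dataset. Averaging over auxiliary randomness preserves the mean and nonnegativity and does not increase the variance, so it suffices to consider deterministic estimators.

## 3 The proposed risk estimator

Write
$$
X_i=\ell(g(x_i^p),+1),\qquad Y_j=\ell(g(x_j^n),+1),\qquad U_k=\ell(g(x_k^u),+1).
$$
Lay each sample out along $(0,1]$, so that the $i$-th point of a sample of size $n$ occupies the *cell* $((i-1)/n,i/n]$. Define
$$
S(r)=\pi_p\int_0^rX_{\lceil n_ps\rceil}\,ds,\qquad Z(t)=\int_0^t\big(U_{\lceil n_us\rceil}-\pi_nY_{\lceil n_ns\rceil}\big)\,ds .
$$
For each fixed $r$, the sum $S(r)+Z(1-r)$ has mean $\mu$. The choice $r=0$ leads to $\hat{\mathcal R}_s^2$, and $r=1$ leads to $\hat{\mathcal R}_{pn}$.

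We choose $r$ from the data, just large enough for $S$ to cover the deepest dip of $Z$ below zero. To avoid bias, no point may influence its own weight. We therefore replace any point whose cell is unfinished by its worst possible value. Set $D(0)=0$ and
$$
\underline S(r)=\frac{\pi_p}{n_p}\sum_{i\le n_pr}X_i,\qquad
D(t)=\max_{0<s\le t}\Big\{\frac{\pi_n}{n_n}\Big(1+\sum_{j<n_ns}Y_j\Big)-\frac1{n_u}\sum_{k<n_us}U_k\Big\}.
$$
With $\tau=\min\{r\in[0,1]:\underline S(r)\ge D(1-r)\}$, the proposed estimator is
$$
\hat{\mathcal R}_s^3=\pi_n\hat{\mathcal R}_n^-+(1-a)\pi_p\hat{\mathcal R}_p^++a\big(S(\tau)+Z(1-\tau)\big).\tag{1}
$$
Both $\underline S$ and $D$ are step functions obtained from running sums, so (1) takes $O(n_p+n_n+n_u)$ operations once the losses are known.

**Theorem 1.** *Let $\beta=\pi_p/n_p$ and $\chi=\pi_n/\sqrt{n_n}+1/\sqrt{n_u}$. The following hold for every $g$, $a\in[0,1]$ and $(p_p,p_n)$.*

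*(i) $S(\tau)+Z(1-\tau)\ge0$ on every dataset. In particular, $\hat{\mathcal R}_s^3\ge0$.*

*(ii) $\mathbb E\hat{\mathcal R}_s^3=\mathcal R(g)$.*

*(iii) Suppose that $\ell(\cdot,+1)$ is nonincreasing and $\ell(\cdot,-1)$ is nondecreasing, or that $\ell(g(x),+1)+\ell(g(x),-1)$ is constant. Then*
$$
\operatorname{Var}\hat{\mathcal R}_s^3\le\operatorname{Var}\hat{\mathcal R}_s^2+a(2-a)\,\beta\,(\beta+2\chi).
$$

For an unbounded nonnegative loss, apply (1) to $\min\{\ell,c\}$ after rescaling, and apply $\hat{\mathcal R}_{pn}$ to the rest of the loss. The sum is again unbiased and nonnegative.

## 4 Risk bounds

Our lower bounds use the following condition on $g$ and $\ell$.

**(S)** For all $x$, $\ell(g(x),+1)+\ell(g(x),-1)=1$. Moreover, there are points $x_+,x_-$ with $\ell(g(x_+),+1)=\ell(g(x_-),-1)=0$.

Condition (S) holds for the zero-one loss with any nonconstant $\pm1$-valued classifier. It also holds for the ramp loss if $g$ takes a value $\ge1$ and a value $\le-1$. We start with a classical boundary argument (compare Hoeffding, 1984).

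**Proposition 1.** *Assume (S), and let $T$ be unbiased and nonnegative.*

*(i) $T=0$ on every dataset in which each labeled point has zero loss for its own label and each unlabeled point has zero loss for some label.*

*(ii) No such $T$ exists if $n_p=0$ or $n_n=0$.*

*(iii) For the zero-one loss, if $T=T_1(\mathcal P,\mathcal N)+T_2(\mathcal U)$, then $T_2$ is constant.*

Thus labels from both classes are needed, and no linear risk rewriting that uses $(\mathcal U)$ can replace (1).

**Minimax variance** Put $v_p=\pi_p^2/n_p$, $v_n=\pi_n^2/n_n$, $v_u=1/n_u$, and
$$
V=\frac{4v_pv_n+v_u(v_p+v_n)}{4(v_p+v_n+v_u)},\qquad W=\max\Big\{\kappa_{n_p}\frac{\pi_p^2}{n_p^2},\ \kappa_{n_n}\frac{\pi_n^2}{n_n^2}\Big\},
$$
where
$$
\kappa_m=\max_{0<t<m}\frac{t^2}{(1-t/m)^{-m}-1}.
$$
Since $(1-t/m)^{-m}$ decreases to $e^t$, the constants $\kappa_m$ increase from $\kappa_1=1/4$ to $\max_{t>0}t^2/(e^t-1)\approx0.6476$.

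Let $V_+$ be the infimum of $\sup_{p_p,p_n}\operatorname{Var}T$ over all unbiased nonnegative estimators.

**Theorem 2 (The cost of nonnegativity).** *Assume (S). The minimax variance over all unbiased estimators equals $V$. There is an absolute constant $c_0$ such that, for all priors and sample sizes,*
$$
\max\{V,W\}\le V_+\le V+W+c_0\sqrt{VW}.
$$

Hence $V_+$ is always within an absolute factor of $V+W$, and the ratio tends to one when $W/V$ tends to zero or to infinity. Two cases are of particular interest in AD.

- *Few labeled anomalies.* Fix the priors, and let $n_p=n_u=n$ and $n_n=m\le n$. Then $V_+\asymp1/n+1/m^2$, whereas $\hat{\mathcal R}_{pn}$ has worst-case variance of order $1/m$. We have $V_+\sim V$ if $m/\sqrt n\to\infty$, and $V_+\sim\kappa_m\pi_n^2/m^2$ if $m/\sqrt n\to0$.
- *Proportional labeling.* Let $n_p=\pi_pn_l$ and $n_n=\pi_nn_l$, with $\pi_p\ge1/2$. Then $V\ge\pi_p\pi_n/n_l$ and $W\le1/n_l^2$. Thus $V_+/V=1+O(n_n^{-1/2})$, however rare the anomalies are.

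**Bias and mean squared error** The next result shows that a cost remains when exact unbiasedness is relaxed. For $b\ge0$, let
$$
\mathcal E(b)=\inf\Big\{\sup_{p_p,p_n}\mathbb E(T-\mathcal R)^2:\ T\ge0,\ \sup_{p_p,p_n}|\mathbb ET-\mathcal R|\le b\Big\}.
$$

**Theorem 3 (Trade-off with the bias).** *Assume (S). Suppose that $(\mathcal U)$ and one labeled sample have size $n$, and that the other labeled sample has size $m$, with $0\le m\le n$. The following hold with $c_1>0$ and all implied constants depending only on the priors.*

*(i) If $b\ge1/\sqrt n$, then $\mathcal E(b)\asymp1/n$, and clipping attains this order.*

*(ii) If $b\le c_1/\sqrt n$ and $m=0$, no nonnegative estimator has worst-case bias at most $b$.*

*(iii) If $b\le c_1/\sqrt n$ and $m\ge1$, then, with $\ln(1/0)=\infty$,*
$$
\mathcal E(b)\asymp\frac1n+\frac1m\min\Bigg\{\frac1m,\ \sqrt{\frac{\ln\big(1/(b\sqrt n)\big)}{n}}\Bigg\}.
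$$

When $1\le m\ll\sqrt n$, lowering the permitted bias by a constant factor therefore raises the error from order $1/n$ to order $1/(m\sqrt n)$. Part (ii) covers PU learning. It shows that the exponentially small bias bound of Kiryo et al. (2017), which assumes a partial risk bounded away from zero, cannot be made uniform by any nonnegative correction.

**Estimation error bound** Let $\hat g^3$ and $g^*$ minimize $\hat{\mathcal R}_s^3$ and $\mathcal R$ over a class $\mathcal G$. We assume that these minimizers exist and that the suprema below are measurable. Condition (S) is not required. With independent uniform signs $\sigma_i$, define
$$
\mathfrak R_q=\max_{y=\pm1}\mathbb E\sup_{g\in\mathcal G}\Big|\frac1{n_q}\sum_{i=1}^{n_q}\sigma_i\big(\ell(g(x_i^q),y)-\ell(0,y)\big)\Big|,\qquad q\in\{p,n,u\}.
$$

**Theorem 4 (Estimation error bound for $\hat g^3$).** *For $\delta\in(0,1)$, with probability at least $1-\delta$,*
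$$
\mathcal R(\hat g^3)-\mathcal R(g^*)\le2\sup_{g\in\mathcal G}|\hat{\mathcal R}_s^3(g)-\mathcal R(g)|\le2B,
$$
*where*
$$
\begin{aligned}
B={}&(2+8a)\pi_n\mathfrak R_n+2(1-a)\pi_p\mathfrak R_p+8a\mathfrak R_u+a\pi_p\Delta+a\Big(\frac{\pi_p}{n_p}+\frac{\pi_n}{n_n}+\frac1{n_u}\Big)\\
&+\sqrt{\frac{\ln(2/\delta)}2}\Big(\frac{(1+2a)\pi_n}{\sqrt{n_n}}+\frac{(1-a)\pi_p}{\sqrt{n_p}}+\frac{2a}{\sqrt{n_u}}\Big).
\end{aligned}
$$
*One may always take $\Delta=4\mathfrak R_p+\sqrt{\ln(2/\delta)/(2n_p)}$. If the sets $\{x:\ell(g(x),+1)>s\}$, for $g\in\mathcal G$ and $s\in(0,1)$, have VC dimension at most $d$ with $1\le d\le n_p$, one may instead take*
$$
\Delta=\frac4{n_p}\Big(d\ln\frac{2en_p}{d}+\ln\frac{8n_p}{\delta}\Big).
$$

For example, take the zero-one loss, a class of $\pm1$-valued classifiers of VC dimension $d$, and $a=1$, $n_n=n_u=n$, $n_p=m$. For fixed $\delta$, the standard estimate $\mathfrak R_q=O(\sqrt{d/n_q})$ gives
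$$
B=O\Big(\sqrt{d/n}+\frac{d\ln(2em/d)}m\Big),
$$
compared with $O(\sqrt{d/n}+\sqrt{d/m})$ for $\hat{\mathcal R}_{pn}$. The second term cannot be improved.

**Proposition 2.** *Consider the zero-one loss and let $1\le d\le n_p$. There are a class $\mathcal G$ of VC dimension $d$ and distributions with $\mathcal R(g^*)=0$ for which the following holds, whatever $n_n$ and $n_u$ are. If $T(g)$ is unbiased and nonnegative for each $g\in\mathcal G$, then $T$ has a minimizer $\hat g$ with*
$$
T(\hat g)=0\qquad\text{and}\qquad\mathbb E\,\mathcal R(\hat g)\ge\frac{\pi_p\,d\ln(2en_p/d)}{12\,n_p}.
$$

**Excess risk bound** Let $I$ be the misclassification rate, and let $I^*$ and $\mathcal R^*$ be the infima of $I$ and $\mathcal R$ over measurable functions. For a classification-calibrated margin loss, Bartlett et al. (2006, Theorem 1) give a convex, strictly increasing $\psi_\ell$ with $\psi_\ell(0)=0$ and $\psi_\ell(I(g)-I^*)\le\mathcal R(g)-\mathcal R^*$. By Theorem 4, with probability at least $1-\delta$,
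$$
\psi_\ell\big(I(\hat g^3)-I^*\big)\le2B+\mathcal R(g^*)-\mathcal R^*.
$$

## 5 Related work

**Risk estimators** Sakai et al. (2017) showed that unlabeled data can reduce the variance of unbiased risk estimation, and they optimized the mixing weight as $n_u\to\infty$. In the same limit, Hirose et al. (2026) found the minimum variance over linear risk rewritings. For binary problems with symmetric losses, their family coincides with that of Sakai et al. Our formula for $V$ is the finite-sample, worst-case form of this calculation, combined with the Cramér–Rao inequality.

Existing corrections obtain nonnegativity by giving up unbiasedness (Kiryo et al., 2017; Lu et al., 2020; Hien et al., 2023; Hirose et al., 2026). Wang et al. (2026) survey recent uses of this approach. We know of no earlier estimator in this setting that has both properties and uses unlabeled data, and of no earlier minimax analysis under both constraints.

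**Nonnegative unbiased estimation** Hoeffding (1984) studied when multinomial functionals have range-preserving unbiased estimators. Keane and O'Brien (1994) and Jacob and Thiery (2015) studied existence given one unlimited stream of observations. Cohen and Kaplan (2013) treated existence and variance for coordinated samples. Proposition 1 is an instance of the obstruction familiar from this literature. Here existence is trivial once both classes are labeled, and the problem is to find the optimal variance. Lower bounds on variance under a bias constraint, without a sign constraint, were developed by Low (1995) and Derumigny and Schmidt-Hieber (2023).

**Tools** Lifting a path by its running deficit is the reflection of Skorokhod (1961). In (1), the lift comes from a second sample with the same mean, so that optional stopping applies (Wald, 1947). Allocating time between independent streams is standard in bandit theory (Mandelbaum, 1986). Predictable weights that keep a sum nonnegative are standard in betting methods (Waudby-Smith and Ramdas, 2024). The coupon-collector construction in Proposition 2 follows known lower bounds for consistent learners (Auer and Ortner, 2007).

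## 6 Numerical examples

Table 1 evaluates the formulas above under (S). It contains no simulation results. The last column is the bound of Theorem 1 with $a=|v_p-v_n|/(v_p+v_n+v_u)$, using the PU version when $v_n>v_p$.

**Table 1.** Worst-case variances, multiplied by $10^6$.

| $\pi_n$ | $(n_p,n_n,n_u)$ | $\hat{\mathcal R}_{pn}$ | $V$ | Lower bound on $V_+$ | Upper bound for $\hat{\mathcal R}_s^3$ |
|---|---|---|---|---|---|
| 0.1 | $(900,\,100,\,19000)$ | 250 | 98.0 | 98.0 | 132 |
| 0.2 | $(10^5,\,500,\,10^5)$ | 21.6 | 7.55 | 7.55 | 12.1 |
| 0.2 | $(10^5,\,20,\,10^5)$ | 502 | 8.84 | 59.9 | 223 |

In the first two rows, the new estimator keeps at least two thirds of the variance reduction offered by the unlabeled data. In the last row, nonnegativity multiplies the minimax variance by more than six. Even there, the new estimator has less than half the worst-case variance of $\hat{\mathcal R}_{pn}$.

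## 7 Limitations

The class priors are assumed known, and the lower bounds rely on (S). When $V$ and $W$ are comparable, we determine $V_+$ only up to a constant factor. Theorem 3 likewise locates the transition in $b$ only up to a constant factor. Proposition 2 concerns the worst minimizer and does not exclude better tie-breaking.

The estimator (1) can be discontinuous in $g$, and we give no algorithm for minimizing it. We do not claim that it improves on clipping in mean squared error or in detection performance.

## 8 Conclusion

With labels from both classes, a risk estimator can be unbiased and nonnegative while using the unlabeled data. The cost in variance is quadratic in the inverse labeled sample sizes, so a scarce class needs only about $\sqrt n$ labels to keep the rate $1/n$. The exact value of $V_+$ in the critical window remains open, as does the design of a smooth version of (1) for gradient-based training.

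## References

- M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47, 1993.
- P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66, 2007.
- P. L. Bartlett, M. I. Jordan and J. D. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 101, 2006.
- E. Cohen and H. Kaplan. What you can do with coordinated samples. *RANDOM*, 2013. arXiv:1206.5637.
- A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Annals of Statistics*, 51, 2023.
- M. C. du Plessis, G. Niu and M. Sugiyama. Analysis of learning from positive and unlabeled data. *NIPS*, 2014.
- L. T. K. Hien, S. Patra and S. Ben Taieb. Anomaly detection with semi-supervised classification based on risk estimators. arXiv:2309.00379, 2023.
- Y. Hirose, H. Irobe and T. Kanamori. Generalized distribution-free semi-supervised learning with risk rewrite. arXiv:2607.11947, 2026.
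- W. Hoeffding. Range preserving unbiased estimators in the multinomial case. *JASA*, 79, 1984.
- P. E. Jacob and A. H. Thiery. On nonnegative unbiased estimators. *Annals of Statistics*, 43, 2015.
- M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4, 1994.
- R. Kiryo, G. Niu, M. C. du Plessis and M. Sugiyama. Positive-unlabeled learning with non-negative risk estimator. *NIPS*, 2017.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- M. G. Low. Bias-variance tradeoffs in functional estimation problems. *Annals of Statistics*, 23, 1995.
- N. Lu, T. Zhang, G. Niu and M. Sugiyama. Mitigating overfitting in supervised classification from two unlabeled datasets: a consistent risk correction approach. *AISTATS*, 2020.
- A. Mandelbaum. Discrete multi-armed bandits and multi-parameter processes. *Probability Theory and Related Fields*, 71, 1986.
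- T. Sakai, M. C. du Plessis, G. Niu and M. Sugiyama. Semi-supervised classification based on classification from positive and unlabeled data. *ICML*, 2017.
- A. V. Skorokhod. Stochastic equations for diffusion processes in a bounded region. *Theory of Probability and Its Applications*, 6, 1961.
- A. Wald. *Sequential Analysis*. Wiley, 1947.
- W. Wang, G. Niu and M. Sugiyama. Recent advances in weakly supervised learning: new supervision paradigms, assumption relaxations, and practical solutions. arXiv:2608.06896, 2026.
- I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 86, 2024.

# Supplementary material

## A Technical proofs

### A.1 Proof of Theorem 1

Write $m=n_p$. For later use, we allow the points of $(\mathcal P)$ to occupy unequal deterministic cells $(r_{i-1},r_i]$, where $0=r_0<\dots<r_m=1$. With $\omega_i=r_i-r_{i-1}$, set
$$
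S(r)=\pi_p\sum_iX_i\,\big|(r_{i-1},r_i]\cap(0,r]\big|,\qquad\underline S(r)=\pi_p\sum_{i:\,r_i\le r}\omega_iX_i .
$$
Theorem 1 is the case $\omega_i=1/m$. We use only that the $X_i$ are i.i.d. in $[0,1]$, have mean $\theta$, and are independent of $(\mathcal N,\mathcal U)$.

**(i)** The step function $r\mapsto\underline S(r)-D(1-r)$ is nondecreasing and right-continuous. It is negative at $0$ and nonnegative at $1$. Hence $\tau\in(0,1]$ is well defined, and
$$
\{\tau\le r\}=\{\underline S(r)\ge D(1-r)\}.\tag{2}
$$
Since the losses lie in $[0,1]$, we have $S\ge\underline S$ and $Z\ge-D$. Thus $S(\tau)+Z(1-\tau)\ge\underline S(\tau)-D(1-\tau)\ge0$.

**(ii)** Define the weights
$$
w_i^p=\int_{r_{i-1}}^{r_i}\mathbf 1\{\tau>r\}\,dr,\qquad w_j^q=\int_{(j-1)/n_q}^{j/n_q}\mathbf 1\{\tau\le1-s\}\,ds\quad(q\in\{n,u\}).
$$
Equation (2) has two consequences.

- (a) For $r<r_i$, the event $\{\tau>r\}$ is determined by $(\mathcal N,\mathcal U)$ and $X_1,\dots,X_{i-1}$.
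- (b) The event $\{\tau\le1-s\}$ is determined by $X_1,\dots,X_m$ and the points of $(\mathcal N,\mathcal U)$ whose cells end strictly before $s$.

In particular, no weight depends on its own point.

Let $Y_j^-=\ell(g(x_j^n),-1)$, and let a tilde denote subtraction of the mean. We have $\sum_iw_i^p=\tau$, $\sum_jw_j^n=\sum_kw_k^u=1-\tau$, and $\mathbb EU_1-\pi_n\mathbb EY_1=\mu$. Therefore
$$
\hat{\mathcal R}_s^3-\mathcal R=\sum_i\pi_p\Big(\frac{1-a}m+aw_i^p\Big)\tilde X_i+\sum_j\pi_n\Big(\frac{\tilde Y_j^-}{n_n}-aw_j^n\tilde Y_j\Big)+\sum_kaw_k^u\tilde U_k.\tag{3}
$$
Each summand has mean zero given all other points, which proves (ii). The same reasoning gives $\mathbb ES(\tau)=\mu\,\mathbb E\tau$.

**(iii)** We first show that the summands of (3) are pairwise orthogonal. By (a), those of the first sum are martingale differences given $(\mathcal N,\mathcal U)$. Order the points of $(\mathcal N,\mathcal U)$ by the right endpoints of their cells, breaking ties in a fixed way. By (b), their summands are martingale differences given $X_1,\dots,X_m$.

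It remains to pair $X_i$ with a point of $(\mathcal N,\mathcal U)$. Let $w$ be the weight of that point and $\zeta$ one of its centered losses. The product of the two summands is a linear combination of terms $c\tilde X_i\zeta$ with $c\in\{1,w_i^p,w,w_i^pw\}$. Such a term has mean zero whenever $c$ does not depend on one of the two points. This covers the first three choices of $c$.

For the fourth, $w_i^pw$ is the integral of $\mathbf 1\{r<\tau\le1-s\}$ over $r$ and $s$ in the interiors of the two cells. This indicator vanishes if $r\ge1-s$. Otherwise it equals
$$
\mathbf 1\{\tau>r\}+\mathbf 1\{\tau\le1-s\}-1 .
$$
By (a) and (b), each of these terms is free of one of the two points. Orthogonality follows.

Next we compare the second moments in (3) with those for $\hat{\mathcal R}_s^2$. Either hypothesis on the loss gives $\operatorname{Cov}(Y_1,Y_1^-)\le0$, so $w\mapsto\operatorname{Var}(Y_1^-/n_n-awY_1)$ is nondecreasing for $w\ge0$. Each weight is independent of its own point, and $w_j^n\le1/n_n$, $w_k^u\le1/n_u$. Hence the last two sums contribute no more variance than the corresponding terms of $\hat{\mathcal R}_s^2$. Expanding the squares in the first sum gives
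$$
\operatorname{Var}\hat{\mathcal R}_s^3\le\operatorname{Var}\hat{\mathcal R}_s^2+\pi_p^2\operatorname{Var}(X_1)\Big(\frac{2a(1-a)}m\,\mathbb E\tau+a^2\sum_i\mathbb E(w_i^p)^2\Big).\tag{4}
$$

Put $\bar D=D(1)$. If $\tau\in(r_{i-1},r_i]$, then $S(r_{i-1})=\underline S(r_{i-1})<\bar D$ by (2). Thus
$$
S(\tau)\le\bar D+\pi_p\max_i\omega_i.\tag{5}
$$
The definition of $D$ and the inequality $\mu\ge0$ give
$$
\bar D\le\frac{\pi_n}{n_n}+\frac1{n_u}+\max_t\big(-Z(t)\big)\le\frac{\pi_n}{n_n}+\frac1{n_u}+\max_t|Z(t)-t\mu|.\tag{6}
$$
By Doob's $L^2$ inequality, the largest absolute centered partial sum of $n$ i.i.d. variables in $[0,1]$ has mean at most $\sqrt n$. Applying this to $(\mathcal N)$ and $(\mathcal U)$ in (6) yields
$$
\mathbb E\bar D\le\frac{\pi_n}{n_n}+\frac1{n_u}+\chi\le2\chi.\tag{7}
$$

Finally, for equal cells, $\sum_i(w_i^p)^2\le\tau/m$. Since $\operatorname{Var}X_1\le\theta$, the last term of (4) is at most
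$$
a(2-a)\beta\,\mu\,\mathbb E\tau=a(2-a)\beta\,\mathbb ES(\tau)\le a(2-a)\beta(\beta+2\chi).\qquad\blacksquare
$$

### A.2 Proof of Proposition 1

We will repeatedly use the two-point model
$$
p_p=(1-\theta)\delta_{x_+}+\theta\delta_{x_-},\qquad p_n=\eta\delta_{x_+}+(1-\eta)\delta_{x_-},\qquad\mathcal R=\pi_p\theta+\pi_n\eta.\tag{8}
$$

**(i)** Fix such a dataset. Let $p_p$ be uniform on $x_+$ and the data points with $\ell(g(x),+1)=0$. Let $p_n$ be uniform on $x_-$ and the data points with $\ell(g(x),-1)=0$. Then $\mathbb ET=\mathcal R=0$, and the dataset has positive probability. Since $T\ge0$, it vanishes there.

**(ii)** If $n_p=0$, take (8) with $\eta=0$ and $\theta>0$. By (i), $T=0$ almost surely, although $\mathcal R>0$. The case $n_n=0$ is symmetric.

**(iii)** Place all of $(\mathcal P)$ at $x_+$ and all of $(\mathcal N)$ at $x_-$. By (i), $T_2(\mathcal U)=-T_1(\mathcal P,\mathcal N)$ for every $(\mathcal U)$. ∎

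### A.3 Proof of Theorem 2

By symmetry, assume $v_p\ge v_n$. Put $m=n_p$ and $a=(v_p-v_n)/(v_p+v_n+v_u)\in[0,1)$. Direct calculation gives
$$
\begin{aligned}
4V&=(1-a)^2v_p+(1+a)^2v_n+a^2v_u=(1-a)v_p+(1+a)v_n,\\
av_u&=(1-a)v_p-(1+a)v_n.
\end{aligned}\tag{9}
$$

**The value without a sign constraint.** Under (S), $Y_j^-=1-Y_j$. Each loss has variance at most $1/4$, so (9) gives $\operatorname{Var}\hat{\mathcal R}_s^2\le V$.

Conversely, consider (8) along the path
$$
\theta=\tfrac12+h(1-a)\pi_p/n_p,\qquad\eta=\tfrac12+h(1+a)\pi_n/n_n .
$$
By (9), an unlabeled point equals $x_-$ with probability $\frac12+hav_u$, the risk has derivative $4V$ in $h$, and the Fisher information at $h=0$ is $16V$. The sample space is finite, so the Cramér–Rao inequality applies to every unbiased estimator. It gives variance at least $(4V)^2/(16V)=V$.

**The bound $V_+\ge W$.** Take (8) with $\eta=0$. By Proposition 1(i), an unbiased nonnegative $T$ vanishes on an event of probability $(1-\theta)^m$. Cauchy–Schwarz gives $\pi_p^2\theta^2\le(1-(1-\theta)^m)\,\mathbb ET^2$. Hence $\operatorname{Var}T\ge\pi_p^2G(\theta)$, where
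$$
G(\theta)=\frac{\theta^2(1-\theta)^m}{1-(1-\theta)^m}=\frac{\theta}{\sum_{i=1}^m(1-\theta)^{-i}} .
$$
The maximum of $G$ is $\kappa_m/m^2$. The same argument with the classes exchanged gives the other term in $W$.

**Choice of the cells.** The function $G$ tends to zero at both endpoints, so it has a maximizer $\theta_*\in(0,1)$. Put $\rho=1-\theta_*$ and choose the cell lengths
$$
\omega_i=\frac{\theta_*\rho^{m-i}}{1-\rho^m},\qquad i=1,\dots,m.
$$
They are increasing and sum to one. The equation $(\ln G)'(\theta_*)=0$ reads $m\theta_*=2\rho(1-\rho^m)$. Therefore
$$
\omega_m\le2/m,\qquad\omega_m/\omega_1\le\rho^{-m}=(1+\theta_*/\rho)^m\le e^2.\tag{10}
$$

We claim that
$$
F(\theta):=\theta\sum_{i=1}^m\omega_i^2(1-\theta)^i\le\kappa_m/m^2\qquad\text{for all }\theta\in[0,1].\tag{11}
$$
By Cauchy–Schwarz, $F\ge G$ on $(0,1)$, with equality at $\theta_*$. Thus $F'(\theta_*)=G'(\theta_*)=0$. In the variable $x=1-\theta$,
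$$
F=\omega_1^2x+\sum_{i=2}^m(\omega_i^2-\omega_{i-1}^2)x^i-\omega_m^2x^{m+1}.
$$
Every coefficient except the last is positive, so $x^{-m}\,dF/dx$ is strictly decreasing for $x>0$. The stationary point is therefore the global maximum. This proves (11).

**The upper bound.** Replace each $X_i$ by a Bernoulli variable with success probability $X_i$, independently. The new $X_i$ are i.i.d. Bernoulli with mean $\theta$. Let $T$ be the estimator of Section A.1 built from these variables and the cells above. It is unbiased and nonnegative, and (4) applies with $\operatorname{Var}\hat{\mathcal R}_s^2\le V$.

By (5), (7) and (10), the term of (4) containing $\mathbb E\tau$ is at most
$$
2a(1-a)\beta\,\mathbb ES(\tau)\le4\beta\big(a\chi+(1-a)\beta\big).
$$
Since $w_i^p$ is independent of $X_i$, the remaining term equals
$$
a^2\pi_p^2(1-\theta)\,\mathbb E\sum_i(w_i^p)^2X_i.
$$
Let $J$ be the first index with $X_J=1$, if there is one. Since $\Pr(J=i)=\theta(1-\theta)^{i-1}$, the index $J$ contributes at most $\pi_p^2F(\theta)\le\kappa_m\beta^2\le W$.

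The indices $i>J$ contribute only if $\tau>r_J$. In that case (2) gives $\pi_p\omega_1\le\underline S(r_J)<\bar D$. By (5) and (10),
$$
\pi_p^2\sum_{i>J}(w_i^p)^2X_i\le\pi_p\omega_mS(\tau)\le2\beta(1+e^2)\bar D.
$$
Using (7) and collecting terms, we obtain
$$
\operatorname{Var}T\le V+W+4(2+e^2)\,\beta\,\big(a\chi+(1-a)\beta\big).
$$
Since $\kappa_m\ge1/4$, we have $\beta\le2\sqrt W$. By (9),
$$
a\chi+(1-a)\beta\le(1+a)\sqrt{v_n}+a\sqrt{v_u}+(1-a)\sqrt{v_p}\le\sqrt{12V}.
$$
Averaging $T$ over the auxiliary Bernoulli draws completes the proof. ∎

### A.4 Proof of Theorem 3

By symmetry, let $n_p=m$ and $n_n=n_u=n$. Set
$$
K=\frac4{\min\{\pi_p,\pi_n\}^2},\qquad c_2=\min\Big\{\frac{\pi_p}4,\frac1{\sqrt{2K}}\Big\},\qquad c_1=\Big(\frac{c_2}{48}\Big)^2 .
$$
In parts (ii) and (iii), write $\Lambda=\ln(1/(b\sqrt n))$, so that $\Lambda\ge1$.

**Part (i).** We have $|\max\{0,Z(1)\}-\mu|\le|Z(1)-\mu|$ and $\operatorname{Var}Z(1)\le1/n$. Hence $\hat{\mathcal R}_s^1$ with $a=1$ has bias at most $1/\sqrt n$ and mean squared error $O(1/n)$.

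For the converse, take (8) with $\eta=0$, and compare $\theta=\frac12+h$ with $\theta=\frac12$, where $h=1/(4\sqrt n)$. Bounding each Bernoulli Kullback–Leibler divergence by the $\chi^2$ divergence shows that the total divergence is at most $4(m+n)h^2\le1/2$. The risks differ by $\pi_ph$. Le Cam's two-point bound gives $\mathcal E(b)\gtrsim1/n$ for every $b$.

**Upper bound in (iii).** Theorem 1 with $a=1$ gives $\mathcal E(b)\lesssim1/n+1/m^2$. This suffices if $b=0$ or $n=1$.

Otherwise, let $Z'$ and $Z''$ be averages of $U_k-\pi_nY_k$ over two disjoint sets of $\lfloor n/2\rfloor$ indices. By Hoeffding's inequality, each deviates from $\mu$ by more than $s$ in a given direction with probability at most $e^{-ns^2/6}$. Put $z=\sqrt{12\Lambda/n}$ and
$$
T=\pi_n\hat{\mathcal R}_n^-+\mathbf 1\{Z'>2z\}\max\{0,Z''\}+\mathbf 1\{Z'\le2z\}\,\pi_p\hat{\mathcal R}_p^+ .
$$
This estimator is nonnegative. Its bias is $\Pr(Z'>2z)\,\mathbb E\max\{0,-Z''\}$, and
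$$
\mathbb E\max\{0,-Z''\}\le\int_0^\infty e^{-n(\mu+s)^2/6}\,ds\le\frac e{\sqrt n}\,e^{-n\mu^2/6}.
$$
If $\mu\le z$, then $\Pr(Z'>2z)\le e^{-2\Lambda}$. If $\mu>z$, then $e^{-n\mu^2/6}\le e^{-2\Lambda}$. In both cases the bias is at most $e^{1-2\Lambda}/\sqrt n\le b$.

The mean squared error is $O\big(1/n+\mu\Pr(Z'\le2z)/m\big)$. For $\mu\le4z$, we have $\mu\Pr(Z'\le2z)\le4z$. For $\mu>4z$, this product is at most $\mu e^{-n\mu^2/24}\le\sqrt{12/n}\le z$. Thus $\mathcal E(b)\lesssim1/n+z/m$. The better of the two estimators gives the stated bound.

**Part (ii) and the lower bound in (iii).** If $m>\sqrt n$, the bound $\mathcal E(b)\gtrsim1/n$ suffices. Assume $m\le\sqrt n$, and let $T\ge0$ have worst-case bias at most $b$.

Use (8) with $\eta=0$, parametrized by its risk $\mu$. Let $\Omega_0$ be the event that all points of $(\mathcal P)$ equal $x_+$, and put $H(\mu)=\mathbb E_\mu[T\mathbf 1_{\Omega_0}]$. A dataset in $\Omega_0$ with $k$ unlabeled points at $x_-$ has probability
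$$
L_\mu=\pi_p^{-m}(\pi_n+\mu)^k(\pi_p-\mu)^{n+m-k}.
$$
For $\mu\le\pi_p/4$,
$$
\frac{L_\mu^2}{L_0L_{2\mu}}=\Big(1+\frac{\mu^2}{\pi_n(\pi_n+2\mu)}\Big)^k\Big(1+\frac{\mu^2}{\pi_p(\pi_p-2\mu)}\Big)^{n+m-k}\le e^{Kn\mu^2}.
$$
Since $T\ge0$, Cauchy–Schwarz and the bias constraint give
$$
H(\mu)^2\le e^{Kn\mu^2}H(0)H(2\mu)\le e^{Kn\mu^2}\,b\,(2\mu+b).\tag{12}
$$

Choose
$$
\mu=\min\Big\{\frac{\pi_p}{4\max\{m,1\}},\ \sqrt{\frac{\Lambda}{2Kn}}\Big\}\ge\frac{c_2}{\sqrt n}.
$$
Then $be^{Kn\mu^2}\le e^{-\Lambda/2}/\sqrt n\le\sqrt{c_1/n}\le\mu/48$. By (12), $H(\mu)\le\mu/4$. Consequently,
$$
\mathbb E_\mu[T\mathbf 1_{\Omega_0^c}]\ge\mu-b-\mu/4\ge\mu/2 .
$$
If $m=0$, the event $\Omega_0^c$ is empty. This contradiction proves (ii).

If $m\ge1$, then $\Pr_\mu(\Omega_0^c)\le m\mu/\pi_p\le1/4$, so $\mathbb E_\mu[(T-\mu)\mathbf 1_{\Omega_0^c}]\ge\mu/4$. Cauchy–Schwarz now gives
$$
\mathbb E_\mu(T-\mu)^2\ge\frac{(\mu/4)^2}{m\mu/\pi_p}=\frac{\pi_p\,\mu}{16\,m}.
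$$
Together with $\mathcal E(b)\gtrsim1/n$, this proves (iii). ∎

### A.5 Proof of Theorem 4

The first inequality holds because $\hat g^3$ minimizes $\hat{\mathcal R}_s^3$. For the second, define
$$
M_q=\sup_{g\in\mathcal G}\max_{k\le n_q}\frac1{n_q}\Big|\sum_{i\le k}\big(\ell(g(x_i^q),+1)-\mathcal R_q^+(g)\big)\Big|,\qquad M=M_u+\pi_nM_n,
$$
$$
\hat\Delta=\sup_{g\in\mathcal G}\max_{0\le k\le n_p}\frac1{n_p}\sum_{i\le k}\big(\mathcal R_p^+(g)-2\ell(g(x_i^p),+1)\big)\ge0 .
$$

**A deterministic bound.** By linear interpolation, for all $g$, $r$ and $t$,
$$
|Z(t)-t\mu|\le M,\qquad r\mu\le2S(r)+\pi_p\hat\Delta .
$$
The second inequality gives $|S(\tau)-\tau\mu|\le S(\tau)+\pi_p\hat\Delta$. Bounding $S(\tau)$ by (5) and (6), we get
$$
\sup_g|\hat{\mathcal R}_s^3-\mathcal R|\le\Phi+a\pi_p\hat\Delta+a\Big(\frac{\pi_p}{n_p}+\frac{\pi_n}{n_n}+\frac1{n_u}\Big),\tag{13}
$$
where
$$
\Phi=\pi_n\sup_g|\hat{\mathcal R}_n^--\mathcal R_n^-|+(1-a)\pi_p\sup_g|\hat{\mathcal R}_p^+-\mathcal R_p^+|+2aM .
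$$

**Bound on $\Phi$.** Lévy's inequality implies that the partial sums $A_k$ of $n$ independent symmetric random vectors satisfy $\mathbb E\max_{k\le n}\|A_k\|\le2\mathbb E\|A_n\|$ (Ledoux and Talagrand, 1991, Proposition 2.3). After symmetrization, this gives $\mathbb EM_q\le4\mathfrak R_q$. Symmetrizing the other two suprema yields
$$
\mathbb E\Phi\le(2+8a)\pi_n\mathfrak R_n+2(1-a)\pi_p\mathfrak R_p+8a\mathfrak R_u .
$$
Replacing one point of $(\mathcal N)$, $(\mathcal P)$ or $(\mathcal U)$ changes $\Phi$ by at most $(1+2a)\pi_n/n_n$, $(1-a)\pi_p/n_p$ or $2a/n_u$, respectively. By McDiarmid's inequality, $\Phi-\mathbb E\Phi$ is at most the last term of $B$ with probability at least $1-\delta/2$.

**Bound on $\hat\Delta$.** By (13), it remains to show that $\Pr(\hat\Delta>\Delta)\le\delta/2$. For the first choice of $\Delta$, this follows from $\hat\Delta\le M_p$ and McDiarmid's inequality.

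For the second choice, we use the relative deviation inequality (Anthony and Shawe-Taylor, 1993). For a class of sets with growth function $\Pi$, a distribution $Q$, and its empirical measure $Q_k$ on $k$ points,
$$
\Pr\big(\exists C:\ Q(C)-Q_k(C)>\varepsilon\sqrt{Q(C)}\big)\le4\,\Pi(2k)\,e^{-k\varepsilon^2/4}.
$$
Apply this with $Q=p_p$ and the sets in the theorem. If $k(Q(C)-2Q_k(C))>x$, then
$$
Q(C)-Q_k(C)>\tfrac12\big(Q(C)+x/k\big)\ge\sqrt{Q(C)\,x/k}.
$$
By Sauer's lemma and a union bound over $k\le n_p$, this happens for some $k$ and $C$ with probability at most $4n_p(2en_p/d)^de^{-x/4}$. At $x=n_p\Delta$, this equals $\delta/2$. Outside this event, the identity $\ell=\int_0^1\mathbf 1\{\ell>s\}\,ds$ gives $\hat\Delta\le\Delta$. ∎

### A.6 Proof of Proposition 2

Put $s=n_p/d\ge1$, $y=2es$ and $k=\lceil4s/\ln y\rceil$. Since $4s/\ln y\ge2$, we have $2\le k\le6s/\ln y$.

Let $p_p$ be uniform on $d$ disjoint groups of $k$ points, and let $p_n$ be concentrated on one further point. Let $\mathcal G$ consist of the $\pm1$-valued classifiers that flag as anomalous this further point and at most one point of each group. The class has VC dimension $d$ and contains a classifier of zero risk. All its members satisfy (S).

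Let $N$ count the points of a given group that do not appear in $(\mathcal P)$. Then
$$
\lambda:=\mathbb EN=k\Big(1-\frac1{dk}\Big)^{n_p}\ge ke^{-2s/k}\ge\frac{4s}{\sqrt y\,\ln y}=\frac{2\sqrt y}{e\ln y}\ge1 .
$$
The events that two distinct points are missed are negatively correlated, so $\mathbb EN^2\le\lambda+\lambda^2$. Hence $\Pr(N>0)\ge\lambda/(1+\lambda)\ge1/2$.

Let $\hat g$ flag one missed point in every group that has one, and no point in the other groups. It makes no error on the labeled data, so $T(\hat g)=0$ by Proposition 1(i). Since $T\ge0$, it minimizes $T$. Finally,
$$
\mathbb E\,\mathcal R(\hat g)\ge\pi_p\cdot\frac d2\cdot\frac1{dk}=\frac{\pi_p}{2k}\ge\frac{\pi_p\,d\ln(2en_p/d)}{12\,n_p}.\qquad\blacksquare
$$
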